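\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{A Short Proof of the $\cO(nL)$ Bound for an Arc-Search
Infeasible-Interior-Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the arc-search
infeasible-interior-point algorithm of Yang and Yamashita stops within
$\cO(nL)$ iterations. The proof rests on one identity, obtained by computing
the duality gap at the end of the tangent in two ways. As a by-product,
integrating this identity shows that the same algorithm, under the same
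assumptions, needs only $\cO(\sqrt{n}L)$ iterations.
\end{abstract}

{\bf Keywords:} linear programming, infeasible-interior-point method,
arc-search, polynomial bound.

\section{Introduction}

Path-following methods for linear programming, such as the predictor-corrector
method of Mizuno, Todd, and Ye \cite{mty93}, need $\cO(\sqrt{n}L)$ iterations
from a well-centered feasible point. For infeasible starting points, Mizuno
\cite{mizuno94}, Potra \cite{potra94}, and Miao \cite{miao96} obtained the
bound $\cO(nL)$, and Kojima \cite{kojima96} collected the underlying estimates
in a set of general lemmas. Roos \cite{roos06,roos15} later reached the same
bound with full Newton steps.

Yang and Yamashita \cite{yy15} proved the $\cO(nL)$ bound for a second-order
algorithm that moves along an ellipse. Their proof imports its main estimate, a
bound on the first derivative of the ellipse, from \cite{kojima96,miao96}. It
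then derives four further estimates for the derivatives and their products, and
inserts them into a quartic inequality for the step. Iida and Yamashita
\cite[Lemmas 4.7--4.9]{iy23} write out the imported part for a variant of the
algorithm. That part involves two extremal measures of the quality of the
starting point and a decomposition of the derivative by means of three
auxiliary Newton systems.

In this paper, we prove the theorem of \cite{yy15} directly. The end point of
the tangent satisfies the equality constraints, so its duality gap is a linear
function of the tangent. The Newton equation expresses the same gap as a
quadratic function of the tangent. Equating the two bounds the tangent, with no
auxiliary systems or extremal measures. The step is then estimated by treating
the displacement along the ellipse as a single vector, so the mixed products
and the quartic never arise. The proof uses no outside lemma and covers the
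whole range of the neighborhood parameter $\theta$ and of the parameter $\rho$
of the starting point. It also lowers the constant in front of $nL$ from order
$\rho^2/\theta$ to $30\rho/\sqrt{\theta}$.

The same identity gives more. Along the infeasible central path it can be
integrated, which yields an $\cO(\sqrt{n}L)$ bound for the unchanged algorithm.
Bounds of this order are known for nearly feasible starting points
\cite{potra94} and for formulations with artificial variables
\cite{ytm94,kt20}. Yang \cite{yang16} gives one for another arc-search
algorithm under different assumptions. Roos \cite{roos06} conjectured such a
bound for his infeasible method, but Gu and Roos \cite{gr10} disproved the
pointwise estimate on which the conjecture rested. Our estimate concerns an
average along the path, and we have not found it in the literature.

Section 2 fixes the notation, and Section 3 recalls the algorithm and shows
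that it is well defined. Section 4 proves the $\cO(nL)$ bound. Section 5, which
is not needed for that proof, derives the sharper bound. Section 6 concludes.

\section{Problem Descriptions}

We consider the primal and dual linear programs
\begin{equation}\label{LP}
\min\{c^\T x : Ax=b,\ x\ge0\},\qquad
\max\{b^\T y : A^\T y+s=c,\ s\ge0\},
\end{equation}
where $A\in\R^{m\times n}$. As is implicit in \cite{yy15}, $A$ has full row
rank, so that the Newton systems below have unique solutions. A feasible triple
$(x,y,s)$ is optimal exactly when $x^\T s=0$. We write $x\circ s$ for the
componentwise product, $e$ for the vector of ones, and $\|\cdot\|$ for the
Euclidean norm.

The $k$th iterate $(x^k,y^k,s^k)$ has the residuals and duality measure
\[
r_b^k=Ax^k-b,\qquad r_c^k=A^\T y^k+s^k-c,\qquad \mu_k=(x^k)^\T s^k/n .
\]
For $\nu\in[0,1]$ let
\[
\cF(\nu)=\{(x,s) : Ax=b+\nu r_b^0,\ \ A^\T y+s=c+\nu r_c^0
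\text{ for some } y\}.
\]
No sign condition is imposed here. If $(x,s)$ and $(\bar x,\bar s)$ lie in the
same set $\cF(\nu)$, then $x-\bar x$ is in the null space of $A$ and $s-\bar s$
is in the range of $A^\T$. These two vectors are orthogonal, that is,
\begin{equation}\label{orth}
x^\T\bar s+s^\T\bar x=x^\T s+\bar x^\T\bar s .
\end{equation}

At an iterate with $(x^k,s^k)>0$, the first and second derivatives are defined
by
\begin{align}
A\dot x&=r_b^k, & A^\T\dot y+\dot s&=r_c^k, &
s^k\circ\dot x+x^k\circ\dot s&=x^k\circ s^k, \label{dot}\\
A\ddot x&=0, & A^\T\ddot y+\ddot s&=0, &
s^k\circ\ddot x+x^k\circ\ddot s&=-2\dot x\circ\dot s, \label{ddot}
\end{align}
and the ellipse of \cite{yy15} is
\begin{equation}\label{arc}
(x(\alpha),y(\alpha),s(\alpha))=(x^k,y^k,s^k)
-(\dot x,\dot y,\dot s)\sin\alpha+(\ddot x,\ddot y,\ddot s)(1-\cos\alpha).
\end{equation}

\section{Infeasible predictor-corrector algorithm}

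The iterates are kept in the neighborhood
\[
\cN(\theta)=\{(x,s)>0 : \|x\circ s-\mu e\|\le\theta\mu,
\text{ where }\mu=x^\T s/n\}.
\]

\begin{algorithm}[Yang and Yamashita \cite{yy15}]\label{algo}
Let $0<\theta\le\frac{1}{2+\sqrt2}$, $\epsilon>0$, and $(x^0,y^0,s^0)$ with
$(x^0,s^0)\in\cN(\theta)$ be given. For $k=0,1,\dots$ do the following.
\begin{itemize}
\item[] Step 1: Stop if $\max\{\mu_k,\|r_b^k\|,\|r_c^k\|\}\le\epsilon$ and
$(x^k,s^k)>0$.
\item[] Step 2: Compute the derivatives from (\ref{dot}) and (\ref{ddot}).
\item[] Step 3: Let $\alpha_k$ be the largest angle in $[0,\pi/2]$ such that,
for all $\alpha\in[0,\alpha_k]$,
\begin{equation}\label{accept}
\|x(\alpha)\circ s(\alpha)-(1-\sin\alpha)\mu_k e\|
\le2\theta(1-\sin\alpha)\mu_k .
\end{equation}
\item[] Step 4: With $(x,y,s)=(x(\alpha_k),y(\alpha_k),s(\alpha_k))$ and
$\mu=(1-\sin\alpha_k)\mu_k$, solve
\begin{equation}\label{corr}
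A\Delta x=0,\quad A^\T\Delta y+\Delta s=0,\quad
s\circ\Delta x+x\circ\Delta s=\mu e-x\circ s,
\end{equation}
and put $(x^{k+1},y^{k+1},s^{k+1})=(x,y,s)+(\Delta x,\Delta y,\Delta s)$.
\end{itemize}
\end{algorithm}

\begin{remark}\label{conv}
Step 3 of \cite{yy15} says ``smallest'' angle. This is a misprint: there is no
smallest positive one, and the analysis there uses the largest, as does
\cite{iy23}. That step also requires $(x(\alpha),s(\alpha))>0$. For
$\alpha<\pi/2$ this is automatic by continuity, since (\ref{accept}) keeps
every product $x_i(\alpha)s_i(\alpha)$ positive.

If $\alpha_k=\pi/2$, the arc ends at an exact optimal solution, a case set
aside in \cite{yy15}. To keep the output strictly positive, we then take
instead any $\alpha_k<\pi/2$ with
$(1-\sin\alpha_k)\max\{\mu_k,\|r_b^k\|,\|r_c^k\|\}\le\epsilon$. By
Theorem~\ref{invariant} below, such an iteration is the last one.
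\end{remark}

Given $(x,s)>0$, let $D=\mathrm{diag}(\sqrt{x_i/s_i})$. We measure pairs of
vectors in the norm
\[
\|(u,v)\|_D=\bigl(\|D^{-1}u\|^2+\|Dv\|^2\bigr)^{1/2}.
\]
The next lemma and its use for the corrector are standard
\cite{mty93,wright97}. We include the proofs.

\begin{lemma}\label{basic}
For all $u,v\in\R^n$,
\begin{equation}\label{norm}
\|(u,v)\|_D^2=\sum_{i=1}^n\frac{(s_iu_i+x_iv_i)^2}{x_is_i}-2u^\T v .
\end{equation}
Moreover $\|u\circ v\|\le\frac12\|(u,v)\|_D^2$, and $\frac12$ can be replaced
by $\frac{\sqrt2}{4}$ if $u^\T v=0$.
\end{lemma}

\begin{proof}
The vectors $f^\pm=D^{-1}u\pm Dv$ satisfy
$\|f^\pm\|^2=\|(u,v)\|_D^2\pm2u^\T v$, and the plus sign gives (\ref{norm}).
Since $4u_iv_i=(f_i^+)^2-(f_i^-)^2$, we have
$4\|u\circ v\|\le(\|f^+\|^4+\|f^-\|^4)^{1/2}$. The right side is at most
$2\|(u,v)\|_D^2$, and it equals $\sqrt2\,\|(u,v)\|_D^2$ if $u^\T v=0$.
\end{proof}

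\begin{theorem}\label{invariant}
Let $\nu_k=\prod_{j<k}(1-\sin\alpha_j)$. Every iterate satisfies
\[
(r_b^k,r_c^k,\mu_k)=\nu_k(r_b^0,r_c^0,\mu_0)
\qquad\text{and}\qquad (x^k,s^k)\in\cN(\theta).
\]
\end{theorem}

\begin{proof}
We use induction on $k$ and the notation of Step 4. By the first two equations
in each of (\ref{dot}), (\ref{ddot}), and (\ref{corr}), iteration $k$
multiplies the residuals by $1-\sin\alpha_k$. By (\ref{corr}),
\[
\Delta x^\T\Delta s=0,\qquad x^{k+1}\circ s^{k+1}=\mu e+\Delta x\circ\Delta s ,
\]
so $\mu_{k+1}=\mu$. Lemma~\ref{basic} and (\ref{accept}) give
\[
\|\Delta x\circ\Delta s\|
\le\frac{\sqrt2}{4}\,\frac{(2\theta\mu)^2}{(1-2\theta)\mu}\le\theta\mu,
\]
where the last inequality is the condition $\theta\le1/(2+\sqrt2)$. In
particular $x_i^{k+1}s_i^{k+1}>0$. The two factors cannot both be negative,
because $s_ix_i^{k+1}+x_is_i^{k+1}=x_is_i+\mu>0$.
\end{proof}

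\section{Polynomiality}

We make the assumption of \cite{yy15} on the starting point: for some optimal
solution $(x^*,y^*,s^*)$ of (\ref{LP}) and some $\rho\ge1$,
\begin{equation}\label{initial}
(x^0,s^0)\in\cN(\theta),\qquad x^*\le\rho x^0,\qquad s^*\le\rho s^0 .
\end{equation}
Within one iteration we write $x,s,\mu,\nu$ for $x^k,s^k,\mu_k,\nu_k$, and $D$
refers to this point. By Theorem~\ref{invariant} and $\theta<0.3$, we have
$(x,s)\in\cF(\nu)$ and $0.7\mu\le x_is_i\le1.3\mu$. The analysis involves a
single quantity,
\[
M=\max\bigl\{1,\ \|(\dot x,\dot s)\|_D/\sqrt\mu\bigr\}.
\]

Define the linear function $g(u,v)=u^\T s^*+v^\T x^*$, whose coefficients are
nonnegative. Taking $(\bar x,\bar s)=(x^*,s^*)$ in (\ref{orth}) gives the
familiar formula for the duality gap,
\begin{equation}\label{gap}
u^\T v=g(u,v)\qquad\text{for all }(u,v)\in\cF(0).
\end{equation}
We apply it to the end point $(x-\dot x,s-\dot s)$ of the tangent, which need
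not be nonnegative. By (\ref{dot}), this point lies in $\cF(0)$ and
$(x-\dot x)\circ(s-\dot s)=\dot x\circ\dot s$. Hence
\begin{equation}\label{key}
\dot x^\T\dot s=g(x,s)-g(\dot x,\dot s).
\end{equation}
This identity reduces the bound on the tangent to a bound on the number
$g(x,s)$. For the latter we use the usual comparison point of infeasible
methods; see \cite{mizuno94,kojima96} and \cite[Lemma 6.3]{wright97}.

\begin{lemma}\label{tangent}
In every iteration, $M\le10\rho n$.
\end{lemma}

\begin{proof}
Let $(\bar x,\bar s)=\nu(x^0,s^0)+(1-\nu)(x^*,s^*)\in\cF(\nu)$ and
$\kappa=\nu+(1-\nu)\rho\ge1$. By (\ref{initial}) and $\mu=\nu\mu_0$,
\[
\kappa(x^*,s^*)\le\rho(\bar x,\bar s),\qquad
\bar x^\T\bar s\le\bigl(\nu^2+2\nu(1-\nu)\rho\bigr)n\mu_0\le2\kappa n\mu .
\]
Therefore (\ref{orth}) gives
\[
g(x,s)\le\frac\rho\kappa(x^\T\bar s+s^\T\bar x)
=\frac\rho\kappa(n\mu+\bar x^\T\bar s)\le3\rho n\mu .
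\]
Next, $|\dot x_i|\le M\sqrt{\mu x_i/s_i}\le\frac32Mx_i$, and likewise
$|\dot s_i|\le\frac32Ms_i$. Thus $g(\dot x,\dot s)\le\frac32Mg(x,s)$. From
(\ref{norm}), (\ref{dot}), (\ref{key}), and $g(x,s)\ge0$ we obtain
\[
\|(\dot x,\dot s)\|_D^2=n\mu-2\dot x^\T\dot s
\le n\mu+2g(\dot x,\dot s)\le(n+9\rho nM)\mu .
\]
Hence $M^2\le n+9\rho nM\le10\rho nM$.
\end{proof}

It remains to see that the step is at least of order $1/M$.

\begin{lemma}\label{step}
In every iteration except possibly the last, $\sin\alpha_k\ge\sqrt\theta/(3M)$.
\end{lemma}

\begin{proof}
Let $\alpha\in[0,\pi/2]$ satisfy $\sigma:=\sin\alpha\le\sqrt\theta/(3M)$. We
must verify (\ref{accept}). Put $\tau=1-\cos\alpha\le\sigma^2$ and
$h=\sigma M$, so that $\sigma\le h\le\sqrt\theta/3<1/5$. Lemma~\ref{basic},
(\ref{ddot}), and $\ddot x^\T\ddot s=0$ give
\[
\|\dot x\circ\dot s\|\le\tfrac12M^2\mu,\qquad
\|(\ddot x,\ddot s)\|_D\le\frac{2\|\dot x\circ\dot s\|}{\sqrt{0.7\mu}}
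\le2M^2\sqrt\mu .
\]
The displacement $(u,v)=-\sigma(\dot x,\dot s)+\tau(\ddot x,\ddot s)$ therefore
satisfies $\|(u,v)\|_D\le(h+2h^2)\sqrt\mu\le1.4h\sqrt\mu$, whence
$\|u\circ v\|\le h^2\mu$. By (\ref{dot}) and (\ref{ddot}),
\[
(x+u)\circ(s+v)-(1-\sigma)\mu e
=(1-\sigma)(x\circ s-\mu e)-2\tau\,\dot x\circ\dot s+u\circ v .
\]
The norm of the right side is at most $(1-\sigma)\theta\mu+2h^2\mu$. Since
$2h^2\le2\theta/9\le(1-\sigma)\theta$, this proves (\ref{accept}).
\end{proof}

The two lemmas give the main theorem of \cite{yy15}, with an explicit constant.
Let
\[
L=\max\bigl\{\ln((x^0)^\T s^0/\epsilon),\ \ln(\|r_b^0\|/\epsilon),\
\ln(\|r_c^0\|/\epsilon)\bigr\}.
\]
We assume $L>0$, since otherwise the algorithm stops at once.

\begin{theorem}\label{main}
For every starting point satisfying (\ref{initial}) and every $\epsilon>0$,
Algorithm~\ref{algo} meets the stopping test of Step 1 after at most
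$\lceil30\rho nL/\sqrt\theta\,\rceil$ iterations, that is, after $\cO(nL)$
iterations.
\end{theorem}

\begin{proof}
By Theorem~\ref{invariant}, the test is met as soon as $\nu_k\le\exp(-L)$. So
if iterate $K$ fails the test, then
\begin{equation}\label{total}
\sum_{k<K}\sin\alpha_k\le-\ln\nu_K<L .
\end{equation}
By Lemmas~\ref{tangent} and \ref{step}, each term of the sum is at least
$\sqrt\theta/(30\rho n)$. Hence $K<30\rho nL/\sqrt\theta$.
\end{proof}

\section{A sharper polynomial bound}

The proof of Theorem~\ref{main} is complete. We now replace
Lemma~\ref{tangent} by an average estimate. The idea of comparing the number of
iterations with the length of a central path is taken from Nesterov and Todd
\cite{nt02}.

We need one textbook fact \cite[Theorem 2.8]{wright97}: if a primal-dual pair
of linear programs has a feasible point with $(x,s)>0$, then for every $\mu>0$
it has exactly one such point with $x\circ s=\mu e$. For $0<\nu\le1$, the set
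$\cF(\nu)$ contains the positive pair $\nu(x^0,s^0)+(1-\nu)(x^*,s^*)$. So for
each $t\ge0$ there is a unique positive pair
\[
(p(t),q(t))\in\cF(\exp(-t))\quad\text{with}\quad
p(t)\circ q(t)=\mu(t)e,\qquad\mu(t):=\mu_0\exp(-t).
\]
It depends smoothly on $t$ by the implicit function theorem, the Jacobian being
the nonsingular Newton matrix. Iterate $k$ corresponds to $t_k=-\ln\nu_k$. We
denote the speed of the path in logarithmic coordinates by
\[
V(t)=\Bigl(\sum_{i=1}^n\bigl[(p_i'/p_i)^2+(q_i'/q_i)^2\bigr]\Bigr)^{1/2}.
\]

\begin{lemma}\label{energy}
For every $T\ge0$, we have $\int_0^TV(t)^2\,dt\le n(T+4\rho)$.
\end{lemma}

\begin{proof}
Let $\Phi(t)=g(p(t),q(t))/\mu(t)\ge0$. Differentiating the equations of the
path gives $(p+p',q+q')\in\cF(0)$ and $p_i'/p_i+q_i'/q_i=-1$. Thus
$(p+p')\circ(q+q')=p'\circ q'$, and as in (\ref{key}),
\[
(p')^\T q'=g(p,q)+g(p',q')=\mu(t)\Phi'(t).
\]
It follows that $V^2=n-2(p')^\T q'/\mu(t)=n-2\Phi'$, so the integral is at most
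$nT+2\Phi(0)$. Finally, (\ref{initial}) and (\ref{orth}) give
$\mu_0\Phi(0)\le\rho\,(p(0)^\T s^0+q(0)^\T x^0)=2\rho n\mu_0$.
\end{proof}

Next we show that an iteration either takes a long step or covers a fixed
length of the path.

\begin{lemma}\label{length}
Let $\ell_k=\int_{t_k}^{t_{k+1}}V(t)\,dt$. In every iteration except possibly
the last,
\[
\sqrt n\,\sin\alpha_k+17\ell_k\ge\sqrt\theta/3 .
\]
\end{lemma}

\begin{proof}
We may assume $\ell_k\le1$. Let $\sigma=\sin\alpha_k$, and let $(p,q)$ and
$(p^+,q^+)$ be the points of the path at $t_k$ and $t_{k+1}$.

First, we compare $(p,q)$ with the iterate $(x,s)$. Put $w_i=x_is_i/\mu$. The
numbers $d_i=(p_is_i+q_ix_i)/\mu-2\sqrt{w_i}$ are nonnegative by the
arithmetic-geometric mean inequality. By (\ref{orth}) and $\sum_iw_i=n$,
\[
\sum_id_i=2n-2\sum_i\sqrt{w_i}=\sum_i(1-\sqrt{w_i})^2
\le\sum_i(1-w_i)^2\le\theta^2 .
\]
As $w_i\ge0.7$, we get $p_i/x_i+q_i/s_i=(d_i+2\sqrt{w_i})/w_i\le3$.

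Second, we estimate the chord $(u,v)=(p-p^+,q-q^+)$. The vector in $\R^{2n}$
with entries $\ln(p_i^+/p_i)$ and $\ln(q_i^+/q_i)$ has norm at most
$\ell_k\le1$. Since $|\exp(z)-1|\le2|z|$ for $|z|\le1$, we have
$|u_i|\le6x_i|\ln(p_i^+/p_i)|$ and $|v_i|\le6s_i|\ln(q_i^+/q_i)|$. Hence
\[
\|(u,v)\|_D\le6\ell_k\sqrt{1.3\mu}\le7\ell_k\sqrt\mu .
\]

Finally, we compare the chord with the tangent. Because
$\nu_k-\nu_{k+1}=\sigma\nu_k$, the vector $\sigma\dot x-u$ is in the null space
of $A$ and $\sigma\dot s-v$ is in the range of $A^\T$. They are orthogonal, so
(\ref{norm}) and (\ref{dot}) give
\[
\|(\sigma\dot x-u,\sigma\dot s-v)\|_D
=\|\sigma(x\circ s)^{1/2}-D^{-1}u-Dv\|
\le\sigma\sqrt{n\mu}+\sqrt2\,\|(u,v)\|_D .
\]
By the triangle inequality,
$\sigma M\le\sigma\sqrt n+7(1+\sqrt2)\ell_k\le\sigma\sqrt n+17\ell_k$. On the
other hand, $\sigma M\ge\sqrt\theta/3$ by Lemma~\ref{step}.
\end{proof}

\begin{theorem}\label{sharp}
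Under the assumptions of Theorem~\ref{main}, Algorithm~\ref{algo} stops after
at most $\bigl\lceil54\sqrt{nL(L+4\rho)/\theta}\,\bigr\rceil$ iterations. For
fixed $\theta$ and $\rho$ and for $L\ge1$, this is $\cO(\sqrt nL)$.
\end{theorem}

\begin{proof}
Suppose that iterate $K$ fails the stopping test, so that (\ref{total}) holds
and $t_K<L$. We sum Lemma~\ref{length} over $k<K$ and apply the Cauchy--Schwarz
inequality and Lemma~\ref{energy}:
\[
\frac{K\sqrt\theta}{3}<\sqrt n\,L+17\int_0^LV(t)\,dt
\le\sqrt n\,L+17\sqrt{nL(L+4\rho)}\le18\sqrt{nL(L+4\rho)} .\qedhere
\]
\end{proof}

\section{Conclusions}

We derived the $\cO(nL)$ bound of Yang and Yamashita from two short estimates:
the scaled tangent has length $M\le10\rho n$, and the step is at least
$\sqrt\theta/(3M)$. The first comes from evaluating the duality gap at the end
of the tangent. Integrating the same identity along the infeasible central path
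improves the bound for their algorithm to $\cO(\sqrt nL)$, the order known for
feasible path-following methods.

\end{document}
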